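# Iterated importance sampling for online planning with rare events

Claude

*Autonomous unpublished manuscript*

**Abstract**

IS-DESPOT uses importance sampling to plan in partially observable Markov decision processes with rare but costly events. Its error bound, however, grows with the largest penalty and the largest importance weight, and it is never better than the bound without importance sampling. This paper presents IIS, a planner that alternates between choosing a policy and sampling from an importance distribution suited to that policy. Suppose that the cost of each single policy can be estimated with relative second moment κ. We prove that $\tilde O(\kappa n|A|^D/\varepsilon^2)$ samples suffice to come within a factor $1+\varepsilon$ of the best policy tree of size $n$ and height $D$. Given κ, the bound does not depend, even logarithmically, on event probabilities, penalties or weights. Under the hypotheses of IS-DESPOT itself, the same analysis improves the exponent of $1/\varepsilon$ and replaces the $D$-step maximum weight by a one-step second moment. We give nearly matching lower bounds and show that iteration is necessary.

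**Keywords**

Planning under uncertainty, POMDP, importance sampling, rare events, sample complexity

## 1. Introduction

Online planners for the *partially observable Markov decision process* (POMDP) rely on simulation to compare plans. DESPOT (Somani et al., 2013; Ye et al., 2017) samples a set of scenarios and competes with any small policy tree on the basis of them. A catastrophe that appears in no scenario has no influence on the plan. Luo et al. (2019) therefore proposed IS-DESPOT, which draws the scenarios from an importance distribution.

Their main theorem shows that the guarantee of DESPOT survives, with the sampling error multiplied by a maximum weight $W_{\max}\ge1$. It does not show that importance sampling helps. One obstacle is that the important events depend on the policy. A distribution tuned to a poor policy concentrates on its worst mistake and hides the smaller risks that separate the good policies from one another.

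We address this with *iterated importance sampling* (IIS), which lets the importance distribution follow the current policy (see Section 3). Our main result, Theorem 2, turns relative-error evaluation of single policies into relative-error planning. The number of samples is comparable to the size of a DESPOT with $\kappa n/\varepsilon^2$ scenarios, however rare or severe the critical events are. The planner needs neither a safe initial policy nor bounds on the optimal cost. The main new ingredient is a way to draw a random policy tree so that its unlikely choices tend to occur together, across all observation branches.

The analysis also applies when only one importance distribution is available, as in IS-DESPOT (see Section 4). Put $d=\ln|A|/\ln(1/\gamma)$. For additive accuracy ε, the simulation budget falls from order $W_{\max}\,n\,\varepsilon^{-2-d}$ to $\tilde O(\rho\, n\,\varepsilon^{-\max\{2,d\}})$, where $\rho\le W_{\max}^{1/D}$. Both results are nearly optimal. Without iteration, the first would require a number of samples exponential in $n$ (see Section 5).

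## 2. Background

### 2.1. POMDP preliminaries

Consider a POMDP with a countable state space, a finite action set $A$ with $|A|\ge2$, a finite observation set $Z$, dynamics $p(s',z\mid s,a)$, initial belief $b_0$ and discount factor $\gamma\in(0,1)$. We use costs $c(s,a)\ge0$. Rewards in $[0,R_{\max}]$ correspond to $c=R_{\max}-R$, and in that case we write $H=R_{\max}/(1-\gamma)$.

The symbol ⊥ means switching to a fixed default policy, whose expected discounted cost from $s$ is $c(s,\bot)$. As in IS-DESPOT, this value is taken to be available at a sampled state.

A *node* is a history $h=(a_1,z_1,\dots,a_t,z_t)$ of depth $|h|=t\le D$. Its *options* are $A\cup\{\bot\}$ if $t<D$, and only ⊥ if $t=D$. An *edge* is a pair $e=(h,o)$ of a node and an option. Its cost, assumed finite, is

$$c_e=\gamma^t\sum_s \Pr(z_1,\dots,z_t,\ s_t=s\mid a_1,\dots,a_t)\,c(s,o).$$

A *policy tree* π selects one edge at the root. Whenever it selects an action edge $(h,a)$, it also selects one edge at every child $haz$. Its size $|\pi|$ is its number of action edges, as in DESPOT. Let Π be the set of policy trees, and for $n\ge1$ define

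$$C_\pi=\sum_{e\in\pi}c_e,\qquad C_n^*=\min_{|\pi|\le n}C_\pi .$$

With bounded rewards, the value of π is $V_\pi(b_0)=H-C_\pi$.

There are $m=\sum_{t=0}^D|A|^t\le2|A|^D$ action sequences of length at most $D$. A full DESPOT with $K$ scenarios therefore has $mK$ node–scenario pairs. The notation $\tilde O$ hides factors polynomial in $D$ and in the logarithms of $|A|$, $|Z|$, $n$, $1/\varepsilon$ and $1/\tau$, where τ is the failure probability.

### 2.2. Importance sampling

A *sampler* takes a tree π and, using fresh randomness, returns a nonnegative vector $X=(X_e)_{e\in\pi}$ with $\mathbb E X_e=c_e$. Thus $|X|=\sum_eX_e$ is an unbiased estimate of $C_\pi$. The standard example simulates π once under an importance distribution $q_\pi$ and records the weighted discounted cost on each edge visited.

The usual standard of quality in rare-event simulation is *bounded relative error*:

$$\mathbb E|X|^2\le\kappa\,C_\pi^2\qquad\text{for every }\pi\in\Pi. \tag{1}$$

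This condition controls only the total. An edge that contributes little to $C_\pi$ may almost never be seen.

IS-DESPOT uses one distribution $q$ for all policies. Let $W_{\max}$ be the $D$th power of the largest one-step ratio $p/q$, where we let the maximum cover the initial state as well. Theorem 2 of Luo et al. (2019) states that, for $\alpha\in(0,1)$ and with probability $1-\tau$, the regularized maximizer $\hat\pi$ and an optimal policy $\pi^*$ satisfy

$$V_{\hat\pi}\ge\frac{1-\alpha}{1+\alpha}V_{\pi^*}-\frac{HW_{\max}}{1+\alpha}\left(\frac{\ln\frac8\tau+|\pi^*|\ln(KD|A||Z|)}{\alpha K}+(1-\alpha)\Big(\sqrt{\tfrac{2\ln(2/\tau)}K}+\gamma^D\Big)\right). \tag{2}$$

Suppose that $|\pi^*|=n$ and $V_{\pi^*}\ge H/2$, as is typical when large penalties are rare. For (2) to certify a loss of $\varepsilon H$, one needs $\alpha=O(\varepsilon)$, $K=\Omega(W_{\max}n/\varepsilon^2)$ and $\gamma^D=O(\varepsilon)$. Hence

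$$mK=\Omega\big(W_{\max}\,n\,\varepsilon^{-2-d}\big). \tag{3}$$

Certifying a loss of $\varepsilon C_n^*$ instead multiplies the required $K$ by $(H/C_n^*)^2$.

### 2.3. Related work

Guarantees for weighted particle planners (Lim et al., 2023) compare against the unrestricted optimum. Like (2), they are additive and depend on the reward range and a supremum of the weights. In off-policy learning, pessimistic estimators replace the supremum by quantities that involve only the comparator, such as its second moment (Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). These results use data from a fixed distribution. Theorem 5 shows that no method that fixes its sampler calls in advance can give Theorem 2.

The circular dependence between a decision and its importance distribution has been studied in continuous optimization. He et al. (2021) and Aolaritei et al. (2025) obtain optimal asymptotic variances. Lam and Meesena (2026) study how to configure optimization algorithms so that efficient rare-event estimation yields efficient optimization. For finite sets of alternatives, Billaud-Friess et al. (2020) give a bandit algorithm with relative precision. It would treat each of the exponentially many trees as a separate arm. Luo et al. (2019) themselves suggest alternating between planning and relearning the importance distribution, and leave convergence open. IIS is a scheme of this kind, though not the one they describe.

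Our update is that of Exp4 (Auer et al., 2002), with the logarithmic loss transform used by Neu and Bartók (2016) and Sakhi et al. (2024). It is computed by a tree recursion in the manner of Helmbold and Schapire (1997). Related algorithms for extensive-form games assume bounded payoffs and give additive error (Fiegel et al., 2023). Our reference flow resembles their balanced exploration policies. The exponent $\max\{2,d\}$ is known for open-loop plans (Bubeck and Munos, 2010), and Theorem 3 obtains it for policy trees.

## 3. Iterated importance sampling

### 3.1. Overview

IIS maintains a distribution over policy trees that favors small trees with low observed cost. In each round it draws a tree, calls the sampler once, and penalizes one edge in the sample. A final selection step extracts a single tree.

The way the tree is drawn matters. The usual method chooses independently at each node (see Farina and Sandholm, 2021). With many observation branches, nearly every such tree may contain some very unlikely edge. A sampler tuned to that tree may then concentrate on this edge and reveal little else. We keep the probability of each edge unchanged but confine the unlikely edges to a small fraction of the draws.

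### 3.2. Drawing a policy tree

The *flow* of a random policy tree is the vector $x_e=\Pr(e\in\pi)$. Writing $x(h)=\sum_o x(h,o)$, we have $x(\text{root})=1$ and $x(haz)=x(h,a)$.

Fix a *reference flow* μ with positive entries. The *uniform* reference flow picks one of the $m$ action sequences uniformly, follows it regardless of the observations, and then plays ⊥. It has $\mu_e\ge1/m$ for every edge.

To *round* a flow $x$, draw $U$ uniformly from $(0,1)$ and enter the root with $u=U$. On entering a node $h$ with $u\in(0,x(h))$, proceed as follows.

1. Find the unique $\ell>0$ with $\sum_o\min\{x(h,o),\ \ell\mu(h,o)\}=u$.
2. Among the options with $x(h,o)>\ell\mu(h,o)$, select one with probability proportional to $\mu(h,o)$.
3. If the selected option is an action $a$, enter every child $haz$ with the same number $u'=\ell\mu(h,a)$.

**Lemma 1.** *The rounded tree π satisfies $\Pr(e\in\pi)=x_e$ for every edge $e$. Moreover, $x_e\ge U\mu_e$ for all $e\in\pi$ simultaneously.*

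For the uniform reference flow, the probability that π contains any edge with $x_e\le\delta$ is thus at most $m\delta$, whatever the number of observations.

### 3.3. Online planning

Set $\lambda=1+\ln(2|A||Z|)$. The planner stores penalties $L_e$, initially zero, which define the distribution

$$P(\pi)\propto\exp\Big(-\lambda|\pi|-\sum_{e\in\pi}L_e\Big). \tag{4}$$

This is a soft version of the regularized objective of DESPOT. Write $\|X\|_\mu=\sum_eX_e/\sqrt{\mu_e}$. Given a step size η, round $k$ of the *search* has three steps.

1. Let $x^k$ be the flow of (4). Choose a scale $\theta_k>0$.
2. Round $x^k$ to a tree $\pi_k$, and call the sampler on $\pi_k$ to obtain $X$.
3. If $X\ne0$, pick an edge $e$ with probability $X_e/(\sqrt{\mu_e}\,\|X\|_\mu)$ and set

$$Y=\frac{\eta\sqrt{\mu_e}\,\|X\|_\mu}{\theta_k},\qquad L_e\leftarrow L_e+\ln\Big(1+\frac Y{x^k_e}\Big). \tag{5}$$

After the search, the *selection* step draws candidate trees from the flows $x^k$ and returns the one with the smallest upper confidence bound. When no scale is known, a preliminary search finds one. It takes $\theta_k$ to be a rough estimate of the cost of a second, independent rounding of $x^k$. Appendix A.2 specifies both steps and all parameters.

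The flow of (4) is $x(h,o)=x(h)G(h,o)/G(h)$, where

$$G(h)=\sum_oG(h,o),\quad G(h,\bot)=\exp(-L_{(h,\bot)}),\quad G(h,a)=\exp(-\lambda-L_{(h,a)})\prod_zG(haz).$$

On a subtree without penalties, $G$ depends only on the depth. Each round changes $G$ along one path. The choices of $\pi_k$ along any path can be generated on demand with $O(D|A|\log|A|)$ real arithmetic operations.

### 3.4. Analysis

We first give a guarantee at a fixed scale θ. All proofs are in the Appendix.

**Theorem 1.** *Let $\theta>0$ and $M\ge1$, and suppose that the sampler satisfies*

$$\mathbb E\|X\|_\mu^2\le M\max\{C_\pi,\theta\}^2\qquad\text{for every }\pi\in\Pi. \tag{6}$$

*For any $n\ge1$ and $\varepsilon,\tau\in(0,1)$, IIS at scale θ makes*

$$O\Big(\frac M{\varepsilon^2}\,\ln\frac2\varepsilon\,\Big(\lambda n+\ln^2\frac2{\varepsilon\tau}\Big)\Big)$$

*sampler calls. It returns a tree $\hat\pi$ and a number $\bar C$ such that, with probability at least $1-\tau$,*

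$$C_{\hat\pi}\le\bar C\qquad\text{and}\qquad\min\{\bar C,\theta\}\le C_n^*+\varepsilon\theta .$$

Condition (6) allows the noise of a bad policy to grow in proportion to its cost. The costs of bad policies do not enter the bound.

The next theorem removes the scale and is our main result.

**Theorem 2.** *Suppose that the sampler satisfies (1). Given κ, $n\ge1$ and $\varepsilon,\tau\in(0,1)$, IIS returns a tree $\hat\pi$ such that*

$$C_{\hat\pi}\le(1+\varepsilon)\,C_n^*$$

*with probability at least $1-\tau$. The number of sampler calls is*

$$O\Big(\kappa m\Big(\lambda n+\ln^2\frac2{\varepsilon\tau}\Big)\Big(\frac1{\varepsilon^2}\ln\frac2\varepsilon+\ln\frac{m\lambda n}\tau\Big)\Big)=\tilde O\Big(\frac{\kappa\,n\,|A|^D}{\varepsilon^2}\Big).$$

In terms of values, the loss is at most ε times the expected cost of the comparator. The budget corresponds to $K=\tilde O(\kappa n/\varepsilon^2)$ scenarios. For the same conclusion, (2) requires $K=\Omega\big(W_{\max}(H/C_n^*)^2\,n/\varepsilon^2\big)$. As in DESPOT, the returned tree may have size greater than $n$.

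## 4. Importance distributions

### 4.1. Optimal importance distributions

Every POMDP has a sampler with $\kappa=1$. It draws a trajectory of π with probability proportional to its natural probability times its total discounted cost. The weighted total is then exactly $C_\pi$. This classical zero-variance distribution is rarely available, so we next show that a coarse approximation of the cost-to-go is enough.

### 4.2. Approximate importance functions

We use splitting (Kahn and Harris, 1951; Dean and Dupuis, 2009). The construction is standard, and we include the variance bound for completeness.

Fix π. A *position* $y=(h,s)$ consists of a node of π and a state. If π selects $o$ at $h$, put $c(y)=\gamma^{|h|}c(s,o)$. Add an initial position $y_\circ$ of depth $-1$ and cost zero, whose successor is distributed according to $b_0$. Positions form a Markov chain $p(y'\mid y)$ that stops at ⊥. Its cost-to-go is

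$$J(y)=c(y)+\sum_{y'}p(y'\mid y)J(y'),\qquad J(y_\circ)=C_\pi .$$

Given a kernel $q$ and an importance function ξ, the *branching sampler* starts with one particle at $y_\circ$. A particle at $y$ adds $c(y)\xi(y_\circ)/\xi(y)$ to the entry of $X$ for its edge. Unless it has stopped, it draws $y'\sim q(\cdot\mid y)$ and creates a Poisson number of particles at $y'$, with mean

$$g=\frac{p(y'\mid y)\,\xi(y')}{q(y'\mid y)\,\xi(y)}. \tag{7}$$

**Proposition 1.** *Suppose that $J\le\xi\le\beta J$, and take $q(y'\mid y)\propto p(y'\mid y)\xi(y')$. The branching sampler satisfies (1) for π with $\kappa=1+(D+1)\beta(\beta+1)$. It makes at most $(D+1)\beta$ draws from $q$ in expectation.*

Knowing the cost-to-go of each policy within a factor β is therefore enough for Theorem 2, at a price polynomial in β and $D$.

### 4.3. A single importance distribution

We now return to the setting of IS-DESPOT and assume no knowledge of which events matter.

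**Theorem 3.** *Fix $|A|$ and γ, and let rewards lie in $[0,R_{\max}]$. Let $q$ be one importance distribution with $\sum p^2/q\le\rho$ for the initial state and for every one-step transition. For $\varepsilon,\tau\in(0,1)$, IIS uses*

$$\tilde O\big(\rho\,n\,\varepsilon^{-\max\{2,d\}}\big)$$

*simulation steps in expectation, with height $D=O(\log(2/\varepsilon))$. With probability at least $1-\tau$, its output satisfies*

$$V_{\hat\pi}(b_0)\ge V_\pi(b_0)-\varepsilon H$$

*for every policy tree π of size at most $n$ and of any height.*

One may always take $\rho=W_{\max}^{1/D}$, so the hypothesis is weaker than that of (2). Compared with (3), the dependence on the weights is no longer exponential in $D$. The exponent of $1/\varepsilon$ also falls by $\min\{2,d\}$. This second gain remains when $q=p$, so it improves on the guarantee for DESPOT as well.

## 5. Lower bounds

### 5.1. Number of samples

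The following bound holds even if the planner may also request independent simulation steps from states of its choice. A *query* is either such a step or a sampler call.

**Theorem 4.** *Let $n\ge D\ge3$, $\kappa\ge4$ and $0<\varepsilon\le1/8$. There is a family of POMDPs with $|Z|\le n$ and costs in $[0,1]$ on which plain simulation satisfies (1), and which has the following property. Any planner that achieves $C_{\hat\pi}\le(1+\varepsilon)C_n^*$ with probability at least $9/10$ on every member needs a budget of*

$$\Omega\Big(\frac{\kappa\,n\,|A|^{D-1}}{D\,\varepsilon^2}\Big)$$

*queries.*

Theorem 2 is thus optimal up to one factor $|A|$ and the factors hidden in $\tilde O$.

The same family shows that Theorem 3 is optimal in $n$ and ε at $\rho=1$, up to logarithms. For $\kappa=4$ it has $C_n^*\ge\gamma^D/4$, so additive accuracy $\varepsilon'=(1-\gamma)\gamma^D\varepsilon/4$ implies relative accuracy ε. Taking $D=3$ gives $\Omega(n/\varepsilon'^2)$ queries. Taking $\varepsilon=1/8$ gives $\Omega(n\,\varepsilon'^{-d}/D)$ queries whenever $n\ge D=\Theta(\log(1/\varepsilon'))$.

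### 5.2. Number of iterations

A sharper analysis of IS-DESPOT cannot give Theorem 2. Take one observation and deterministic dynamics that record the first $D$ actions. One action sequence, which does not end in the default action, costs 1. The initial state names one of the other sequences uniformly at random, and playing the named sequence incurs an arbitrarily large penalty. With $K<|A|^D-1$ scenarios, however the initial states are drawn, some unsafe sequence has estimated cost zero. IS-DESPOT prefers it to the safe one. It therefore needs $mK=\Omega(|A|^{2D})$.

More generally, the sampler calls must be chosen adaptively. A planner uses $r$ *batches* if it makes its calls in $r$ groups, choosing all trees in a group before seeing any result from that group.

**Theorem 5.** *Let $N,r\ge1$ and suppose that $4(N+1)<|A|^{\lfloor(n-1)/(r+1)\rfloor}$. There is a family of POMDPs with $D=2$ and $|Z|=n-1$, together with samplers satisfying (1) with $\kappa=2$, for which the following holds. Every planner that accesses the model through at most $N$ sampler calls in $r$ batches has $\Pr(C_{\hat\pi}\le2C_n^*)<1/2$ on some member.*

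One batch thus needs exponentially many calls in $n$, whereas IIS needs $\tilde O(n|A|^2)$. For fixed $|A|$, any polynomial budget requires $\Omega(n/\log n)$ batches.

## 6. Discussion

Theorem 2 is a reduction from planning to evaluation. It counts sampler calls and does not count the work of constructing a sampler, which can be substantial. That work may grow with the size of the tree. If so, one can restrict (4) to trees of size at most $n$, at the price of tracking sizes in the recursion. The proofs are unchanged, and Lemma 1 then gives $\mathbb E|\pi_k|\le n$.

The multiplicative guarantee is most useful when costs are measured from a natural zero, such as the absence of failures. A large constant added to all costs weakens it. Like (2), our bounds concern the returned tree rather than repeated replanning. We have not evaluated IIS experimentally.

## 7. Conclusion

If importance sampling evaluates each policy with bounded relative error, it also supports planning with small relative error, at a nearly optimal cost that is independent of rarity and severity. With a single importance distribution, the same method improves the simulation budget guaranteed for IS-DESPOT. Two questions remain: closing the gap between Theorems 2 and 4, and accounting for the cost of learning the importance functions during the search.

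## A. Appendix: Proofs

### A.1. Lemma 1

*Proof.* At a node $h$, let $F(\ell)=\sum_o\min\{x(h,o),\ell\mu(h,o)\}$. This function is continuous and piecewise linear, and it increases strictly from 0 until it reaches $x(h)$. Steps 1 and 2 are therefore well defined. Away from breakpoints, $F'(\ell)$ is the sum of $\mu(h,o)$ over the options eligible in step 2.

We claim that, on the event that $h$ is entered, the subprobability law of $u$ is Lebesgue measure on $(0,x(h))$. This holds at the root. Suppose it holds at $h$. Since $du=F'(\ell)\,d\ell$, the event that $o$ is selected with level in $d\ell$ has measure

$$\frac{\mu(h,o)}{F'(\ell)}\,F'(\ell)\,d\ell=\mu(h,o)\,d\ell,\qquad0<\ell<\frac{x(h,o)}{\mu(h,o)}.$$

So $u'=\ell\mu(h,o)$ has Lebesgue law on $(0,x(h,o))$. This proves the claim at the children and gives $\Pr((h,o)\in\pi)=x(h,o)$.

Next, $u\ge U\mu(h)$ holds at the root. If it holds at $h$, then $U\mu(h)\le F(\ell)\le\ell\mu(h)$, so $\ell\ge U$. The selected option thus satisfies

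$$x(h,o)>u'\ge U\mu(h,o).$$

This proves the second assertion for the edge $(h,o)$ and passes the invariant to its children. □

### A.2. Theorems 1 and 2

A search with accuracy $\alpha\in(0,1)$ and failure probability τ uses the parameters defined by

$$\delta\ln\Big(1+\frac1\delta\Big)=\frac\alpha2,\qquad\eta=\frac\delta M,\qquad\Lambda=\lambda n+\ln\frac8{\tau^2},\qquad T=\Big\lceil\frac{2\Lambda}{\eta\alpha}\Big\rceil .$$

Here $\delta<1$ and $1/\delta=O(\alpha^{-1}\ln(2/\alpha))$. The search runs for $T=O(M\Lambda\alpha^{-2}\ln(2/\alpha))$ rounds.

Let $\mathcal F_k$ contain everything up to and including the choice of $\theta_k$, and put

$$f_k=\mathbb E\big[\min\{C_{\pi_k}/\theta_k,\,1\}\mid\mathcal F_k\big].$$

**Lemma 2.** *Suppose that (6) holds with $\theta=\theta_k$ in every round. With probability at least $1-\tau$,*

$$\frac1T\sum_{k=1}^T\Big(f_k-\frac{C_n^*}{\theta_k}\Big)\le\alpha .$$

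*Proof.* Let $L_k(\pi)$ be the total penalty of π before round $k$, and let $G_k=\sum_\pi\exp(-\lambda|\pi|-L_k(\pi))$.

List the $j\ge1$ internal nodes of a tree in breadth-first order. Its shape is determined by which $j-1$ of their $j|Z|$ child positions are internal. The number of trees of size $j$ is therefore at most

$$|A|^j\binom{j|Z|}{j-1}\le(|A||Z|)^j\,\frac{j^j}{j!}\le2^{-j}\exp(\lambda j).$$

There is one tree of size zero, so $G_1\le2$.

Fix a round, write $x=x^k$, and set $Y=0$ if $X=0$. Let $\mathbb E'$ denote expectation given $\mathcal F_k$, $U$ and $\pi_k$. By (5), for every edge $e'$,

$$\mathbb E'\big[Y\mathbf 1\{e=e'\}\big]=\frac{\eta\,c_{e'}}{\theta_k}\mathbf 1\{e'\in\pi_k\},\qquad\frac{Y^2}{\mu_e}=\frac{\eta^2\|X\|_\mu^2}{\theta_k^2}. \tag{8}$$

*The comparator.* Let $\pi^*$ attain $C_n^*$. By (8) and the first part of Lemma 1,

$$\mathbb E\big[\exp(L_{k+1}(\pi^*)-L_k(\pi^*))\mid\mathcal F_k\big]=\mathbb E\Big[1+\frac{Y\mathbf 1\{e\in\pi^*\}}{x_e}\,\Big|\,\mathcal F_k\Big]=1+\frac{\eta C_n^*}{\theta_k}.$$

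Hence $\exp\big(L_{T+1}(\pi^*)-\eta C_n^*\sum_k1/\theta_k\big)$ has expectation at most 1. By Markov's inequality, with probability at least $1-\tau/2$,

$$L_{T+1}(\pi^*)\le\eta C_n^*\sum_k\frac1{\theta_k}+\ln\frac2\tau. \tag{9}$$

*The potential.* The trees containing $e$ have probability $x_e$ under (4), and the update divides their weights by $1+Y/x_e$. Therefore

$$1-\frac{G_{k+1}}{G_k}=\frac Y{1+Y/x_e}\ge\frac{\tilde Y}{1+\tilde Y/(U\mu_e)},\qquad\text{where }\ \tilde Y=\frac{\theta_k\,Y}{\max\{C_{\pi_k},\theta_k\}}.$$

The inequality uses $\tilde Y\le Y$ and the second part of Lemma 1. From (6) and (8),

$$y:=\mathbb E'\tilde Y=\eta\min\{C_{\pi_k}/\theta_k,1\}\le\eta,\qquad\mathbb E'\frac{\tilde Y^2}{U\mu_e}\le\frac{\eta^2M}U=\frac{\eta\delta}U=:v .$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E'\frac{\tilde Y}{1+\tilde Y/(U\mu_e)}\ge\frac{y^2}{y+v}=y-\frac{yv}{y+v}\ge y-\frac{\eta v}{\eta+v}=y-\frac{\eta\delta}{U+\delta}.$$

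Given $\mathcal F_k$, the variable $U$ is uniform, so $\delta/(U+\delta)$ has mean $\delta\ln(1+1/\delta)=\alpha/2$. Thus

$$\mathbb E[G_{k+1}/G_k\mid\mathcal F_k]\le1-\eta(f_k-\alpha/2)\le\exp\big(-\eta(f_k-\alpha/2)\big).$$

Multiplying over rounds and applying Markov's inequality, we have with probability at least $1-\tau/2$

$$\eta\sum_k\Big(f_k-\frac\alpha2\Big)\le\ln\frac{G_1}{G_{T+1}}+\ln\frac2\tau. \tag{10}$$

Finally, $G_1\le2$ and $G_{T+1}\ge\exp(-\lambda n-L_{T+1}(\pi^*))$. Combining these with (9) and (10) gives

$$\eta\sum_k\Big(f_k-\frac{C_n^*}{\theta_k}\Big)\le\frac{\eta T\alpha}2+\Lambda\le\eta T\alpha .\qquad\square$$

We also use the standard median-of-means estimate. If $\operatorname{Var}|X|\le\sigma^2$, an average of $\lceil4\sigma^2/t^2\rceil$ calls is within $t$ of $C_\pi$ with probability at least $3/4$. By Hoeffding's inequality, the median of $r$ such averages is within $t$ of $C_\pi$ except with probability $\exp(-r/8)$.

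*Proof (Theorem 1).* Run the search with $\theta_k=\theta$, accuracy $\varepsilon/2$ and failure probability $\tau/2$. Let $Q$ be the law of a fresh rounding of $x^k$, with $k$ uniform on $\{1,\dots,T\}$.

The selection step follows Levin's work investment strategy (see Goldreich, 2017). Let $I=\lceil\log_2(4/\varepsilon)\rceil$, and let $\varepsilon_j=2^j\varepsilon/4<1$ for $0\le j<I$. At level $j$, draw $\lceil2^jI\ln(4/\tau)\rceil$ independent candidates from $Q$. For each candidate π, compute a median-of-means estimate $\tilde C$ satisfying

$$|\tilde C-C_\pi|\le\tfrac14\varepsilon_j\max\{C_\pi,\theta\}. \tag{11}$$

Since $|X|\le\|X\|_\mu$, using $O(M\varepsilon_j^{-2}\ln(2/(\varepsilon\tau)))$ calls per candidate makes all these inequalities hold with probability at least $1-\tau/4$. Give the candidate the score

$$\tilde C+\tfrac12\varepsilon_j\max\{\tilde C,\theta\}.$$

Return the candidate $\hat\pi$ with the smallest score, and let $\bar C$ be that score. The total cost of level $j$ decreases geometrically in $j$, so selection takes $O(M\varepsilon^{-2}I\ln^2(2/(\varepsilon\tau)))$ calls. Adding $T$ gives the stated count.

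Under (11), every score is at least the true cost. This is immediate if $C_\pi\le\theta$. Otherwise $C_\pi\le\tilde C/(1-\varepsilon_j/4)\le(1+\varepsilon_j/2)\tilde C$. Hence $C_{\hat\pi}\le\bar C$.

Put $w=C_n^*/\theta+\varepsilon$. If $w\ge1$, the second conclusion is trivial. Otherwise define $\Xi(\pi)=w-\min\{C_\pi/\theta,1\}$, which is less than 1. On the event of Lemma 2, $\mathbb E_Q\Xi\ge\varepsilon/2$. Also, pointwise,

$$\Xi\le\varepsilon_0+\sum_{j<I}\varepsilon_j\mathbf 1\{\Xi\ge\varepsilon_j\}.$$

It follows that some level $j$ has $Q(\Xi\ge\varepsilon_j)\ge2^{-j}/I$. With probability at least $1-\tau/4$, that level contains a candidate with $\Xi\ge\varepsilon_j$.

This candidate has $C_\pi\le(w-\varepsilon_j)\theta$, so (11) gives $\tilde C<\theta$. Its score is at most $C_\pi+\frac34\varepsilon_j\theta\le w\theta$. Hence $\bar C\le C_n^*+\varepsilon\theta$. The failure probabilities sum to τ. □

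*Proof (Theorem 2).* Use the uniform reference flow, so that $\|X\|_\mu^2\le m|X|^2$. Then (6) holds with $M=\kappa m$ for every θ. The average of $\lceil\kappa\rceil$ calls is itself a sampler, and it satisfies (6) with $M=2m$ for every θ.

*Finding the scale.* Run a search with the averaged sampler, accuracy $1/8$ and failure probability $\tau/4$. It has $T=O(m\Lambda)$ rounds, and $T\ge32\Lambda$.

In step 1 of round $k$, draw an independent rounding $\pi_k'$ of $x^k$ and compute a median-of-means estimate $\tilde C_k$ of its cost. With $O(\kappa\ln(T/\tau))$ calls per round, we have with probability at least $1-\tau/4$

$$\tfrac12C_{\pi_k'}\le\tilde C_k\le\tfrac32C_{\pi_k'}\qquad\text{for all }k. \tag{12}$$

Set $\theta_k=\tilde C_k$ if this is positive, and $\theta_k=1$ otherwise. If some $\tilde C_k$ is zero, return the corresponding $\pi_k'$ at the end of this search. Under (12) it has cost zero. Assume from now on that no estimate is zero.

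Let $g_k=\Pr(C_{\pi_k}\ge C_{\pi_k'}\mid\mathcal F_k)$. Given the earlier rounds, $\pi_k$ and $\pi_k'$ are independent and identically distributed. So $g_k\in[0,1]$ has conditional mean at least $1/2$. By the Azuma–Hoeffding inequality, $T^{-1}\sum_kg_k\ge3/8$ except with probability $\exp(-T/32)\le\tau/4$.

Under (12), $f_k\ge\frac23g_k$. Lemma 2 therefore gives

$$\frac1T\sum_k\frac{C_n^*}{\theta_k}\ge\frac14-\frac18=\frac18,$$

so $\min_k\theta_k\le8C_n^*$. Let $\pi^\circ$ be the tree $\pi_k'$ that attains this minimum, and set $\theta=2\min_k\theta_k$. Then

$$C_{\pi^\circ}\le\theta\le16\,C_n^* .$$

*Planning at that scale.* Reset the penalties and apply Theorem 1 to the original sampler, with this θ, accuracy $\varepsilon/16$ and failure probability $\tau/4$. Return its tree if $\bar C\le\theta$, and return $\pi^\circ$ otherwise. The returned tree has cost at most

$$\min\{\bar C,\theta\}\le C_n^*+\varepsilon\theta/16\le(1+\varepsilon)C_n^* .$$

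The four failure probabilities sum to τ. The first stage makes $O(\kappa T\ln(T/\tau))$ calls. Adding the count from Theorem 1 with $M=\kappa m$ gives the stated bound. □

### A.3. Proposition 1 and Theorem 3

By (7) and induction on depth, the expected number of particles at $y$ is $\Pr_\pi(y)\,\xi(y)/\xi(y_\circ)$. Hence $\mathbb EX_e=c_e$.

In Proposition 1, a position with $\xi=0$ has $J=0$, and so do all its successors. Omitting such positions causes no bias. A particle all of whose successors have $\xi=0$ creates no offspring. If $C_\pi=0$, the sampler returns zero.

*Proof (Proposition 1).* For this choice of $q$, the mean (7) does not depend on $y'$:

$$g=\frac{\sum_{y'}p(y'\mid y)\xi(y')}{\xi(y)}\le\beta .$$

Give a particle at $y$ the value $v(y)=J(y)\xi(y_\circ)/\xi(y)\le\beta C_\pi$. Let $S_t$ be the total added to $X$ by particles of depth less than $t$, plus the values of the particles of depth $t$. The recursion for $J$ shows that $S_t$ is a martingale, with $S_{-1}=C_\pi$ and $S_D=|X|$.

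A particle at $y$ contributes to the next increment a conditional variance of at most

$$(g+g^2)\,\mathbb E_q\,v(y')^2\le\beta(\beta+1)C_\pi\,g\,\mathbb E_q\,v(y')\le\beta(\beta+1)C_\pi\,v(y).$$

Particles reproduce independently, and their values at any one depth have expected sum at most $C_\pi$. Summing over the $D+1$ increments gives $\operatorname{Var}|X|\le(D+1)\beta(\beta+1)C_\pi^2$.

The expected number of particles at one depth is at most $\beta\sum_y\Pr_\pi(y)J(y)/C_\pi\le\beta$, where the sum is over positions of that depth. □

*Proof (Theorem 3).* Take $D=\lceil\ln(2/\varepsilon)/\ln(1/\gamma)\rceil$. Cutting a tree at height $D$ does not increase its size, and it changes its cost by at most $\gamma^DH\le\varepsilon H/2$.

Let μ pick a length uniformly from $\{0,\dots,D\}$ and then a uniform action sequence of that length. Every edge at depth $t$ has $\mu_e\ge|A|^{-t-1}/(D+1)$.

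Use the branching sampler with the given $q$ and $\xi\equiv1$. For a particle that has not stopped, the number of offspring has mean 1 and variance $\sum p^2/q\le\rho$. Note that $\rho\ge1$. The number $N_t$ of particles at depth $t$ therefore satisfies

$$\mathbb EN_t\le1,\qquad\mathbb EN_t^2\le\mathbb EN_{t-1}^2+\rho\le(D+2)\rho .$$

In particular, a call takes at most $D+1$ simulation steps in expectation.

Each particle at depth $t$ adds at most $\gamma^tH$ to $X$, so

$$\|X\|_\mu\le H\sqrt{(D+1)|A|}\ \sum_{t=0}^D(\gamma^2|A|)^{t/2}N_t .$$

By Minkowski's inequality, (6) holds with $\theta=H$ and

$$M=(D+2)^4\,\rho\,|A|\,\max\{1,(\gamma^2|A|)^D\}.$$

If $d\le2$, the maximum equals 1. If $d>2$, then $\gamma^2|A|=\gamma^{2-d}$ and $\gamma^{D-1}>\varepsilon/2$, so the maximum is at most $|A|(2/\varepsilon)^{d-2}$.

Apply Theorem 1 with accuracy $\varepsilon/2$. Every tree costs at most $H$, so $C_{\hat\pi}\le\min\{\bar C,H\}\le C_n^*+\varepsilon H/2$. Adding the truncation error completes the proof. □

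### A.4. Theorem 4

*Proof.* We use the change-of-measure argument for bandits (Auer et al., 2002). Set

$$\nu=\Big\lfloor\frac{n-1}{D-1}\Big\rfloor\ge\frac n{2D},\qquad p_0=\frac2\kappa,\qquad\Delta=4\varepsilon .$$

The default policy always plays a fixed action. Let $\mathcal W$ be the set of words in $A^{D-1}$ that do not end in that action. Then $|\mathcal W|\ge\max\{2,|A|^{D-1}/2\}$. An instance is specified by secret words $w_1,\dots,w_\nu\in\mathcal W$.

After the first action, the state moves to a uniformly random context $i\in\{1,\dots,\nu\}$, which is observed from then on. The state records the next $D-1$ actions. At time $D$ it moves to a failure state with probability $p_0(1-\Delta)$ if these actions spell $w_i$, and with probability $p_0$ otherwise. Failure costs 1 once. All other costs are zero, and the process then becomes absorbing.

The default policy never completes a secret word, so the values $c(s,\bot)$ do not depend on the secrets.

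Every tree, of any height, determines one word in each context. If a fraction $f$ of these words are wrong, then

$$C_\pi=\gamma^Dp_0(1-\Delta+f\Delta).$$

A tree of size $1+\nu(D-1)\le n$ has $f=0$. Plain simulation has $|X|\le\gamma^D$, so $\mathbb E|X|^2\le\gamma^DC_\pi\le\kappa C_\pi^2$.

Success forces $f\le1/4$. Under independent uniform secrets, a planner that succeeds with probability $9/10$ thus gets an expected fraction of at least $27/40$ of the words right.

Call a draw of the transition at time $D$ a *test*. Each query makes at most one test, and only tests depend on the secrets. With a budget of $N$ queries, at most a fraction $1/20$ of the contexts receive more than $20N/\nu$ tests. Hence there are a context $i$ and values of the other secrets for which, with probability at least $5/8$, the planner finds $w_i$ and makes at most $20N/\nu$ tests in context $i$. Fix these, and stop the planner before it exceeds that number of tests.

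Let $P_w$ be the law of the stopped run when $w_i=w$. Let $P_0$ be its law when every word in context $i$ fails with probability $p_0$. Let $N_w$ count the tests of word $w$ in context $i$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, so the chain rule gives

$$\mathrm{KL}(P_0\|P_w)\le4p_0\Delta^2\,\mathbb E_0N_w=\frac{128\,\varepsilon^2}\kappa\,\mathbb E_0N_w .$$

Since $\sum_w\mathbb E_0N_w\le20N/\nu$, Pinsker's and Jensen's inequalities yield

$$\frac58\le\frac1{|\mathcal W|}\sum_wP_w(\text{the output word is }w)\le\frac12+\sqrt{\frac{1280\,\varepsilon^2N}{\kappa\nu|\mathcal W|}} .$$

Therefore $N=\Omega(\kappa\nu|\mathcal W|/\varepsilon^2)$. □

### A.5. Theorem 5

*Proof.* Put $\nu=n-1$, $\zeta=1/(4N)$ and $B=\nu\sqrt{2/\zeta}$. An instance is specified by a secret $w\in A^\nu$.

The first action costs 1 and leads to a uniformly random observed context $i\in\{1,\dots,\nu\}$. The second action costs $(\nu/\gamma)B^{\nu+1-i}$ if it differs from $w_i$, and zero otherwise. There are no later costs, and the default policy plays a fixed action.

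Each tree determines one answer per context. Let $c_i=B^{\nu+1-i}$ if its answer in context $i$ is wrong, and $c_i=0$ otherwise. Then $C_\pi=1+\sum_ic_i$. So $C_n^*=1$, and $C_\pi\le2$ only if all answers are right.

Let $i^*(\pi)$ be the first wrong context, or $\nu+1$ if there is none. In the latter case the sampler returns the exact costs. Otherwise it draws a context $i$ from

$$q_\pi=(1-\zeta)\,\delta_{i^*}+\zeta\cdot\text{uniform}.$$

It records 1 on the root edge and adds $c_i/q_\pi(i)$ to the edge of π responsible for the answer in context $i$. Since

$$\sum_i\frac{c_i^2}{q_\pi(i)}\le c_{i^*}^2\Big(\frac1{1-\zeta}+\frac{\nu^2}{\zeta B^2}\Big)\le2c_{i^*}^2,$$

we have $\operatorname{Var}|X|\le c_{i^*}^2\le C_\pi^2$. Thus (1) holds with $\kappa=2$.

With probability at least $3/4$, no call uses the uniform component. Couple the real run with an ideal run in which that component is never used. In the ideal run, each reply is a function of π and $i^*(\pi)$ alone.

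Draw $w$ uniformly, and put $g=\lfloor\nu/(r+1)\rfloor$. Treat the output as a single call in batch $r+1$. Say that a tree in batch $j$ is *lucky* if its first $jg$ answers are right. A successful output is lucky.

Consider a third run, in which the replies in batch $j$ use $\min\{i^*,jg+1\}$ in place of $i^*$. It submits the same trees as the ideal run up to and including the first batch that contains a lucky tree. In the third run, the trees of batch $j$ depend on $w$ only through its first $(j-1)g$ letters. Each is therefore lucky with conditional probability at most $|A|^{-g}$.

By a union bound, the ideal run succeeds with probability at most $(N+1)|A|^{-g}<1/4$. The real run thus succeeds with probability less than $1/2$ on average over $w$, and hence for some $w$. □
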